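\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\usepackage{mdframed}
\usepackage{xspace}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rd}{{\sc Resolve Delegation}\xspace}
\newcommand{\rrd}{{\sc Random Turnout Delegation}\xspace}
\newcommand{\tvdp}{{\sc Two Vertex Disjoint Paths}\xspace}

\title{On Approximability of Liquid Democracy\\ with Random Turnout}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Liquid Democracy with Random Turnout}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In liquid democracy a voter may name several acceptable delegates. The \rd
problem asks us to choose among them so that nobody casts too many votes. With
$n$ voters, the best approximation factor achievable in polynomial time is
$\Theta(\log n)$ unless $\mathsf{P}=\mathsf{NP}$, and Dey, Maiti, and Sharma
asked whether a parameterization can give $o(\log n)$. We show that uncertainty
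about turnout is enough, on an arbitrary delegation graph. Suppose that every
voter can reach somebody who is sure to vote, and that each voter independently
votes herself with a known probability, which is at least $p$. We give a
randomized polynomial time algorithm which, with probability $1-o(1)$, comes
within a factor $O(\log\log n+\log(1/p))$ of the optimum of the realized
instance. The guarantee holds even against the fractional relaxation with vertex
capacities, and in that form it is tight for $n^{-1/3}\le p\le 1/2$. For
$p=(\ln n)^{-c}$, with any constant $c>0$, no polynomial time algorithm achieves
$o(\log\log n)$ under the randomized Exponential Time Hypothesis. Our main tool
is a rounding procedure that steers votes towards the voters who turn out,
although the distribution of its choices is that of a procedure which ignores
them.
\end{abstract}

\section{Introduction}

Liquid democracy lets each voter decide, issue by issue, whether to vote or to
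pass her vote to somebody she trusts. A delegate who does not vote passes on
everything she has received. Votes can therefore collect at a few super-voters.
To limit this, a voter may name several delegates and leave the choice to a
central mechanism. The voters and their lists form the delegation graph, and
those who vote themselves are its sinks. In the \rd problem we select one
delegate for every other voter, without creating a cycle, so as to minimize the
largest number of votes cast by a sink.

In the worst case this problem is hard to approximate within a logarithmic
factor. That worst case lets an adversary fix both who trusts whom and exactly
who turns out. The first is a lasting feature of the electorate, and we would
like to assume nothing about it. The second changes from one issue to the next.
We therefore leave the graph to the adversary and only require that every voter
votes herself, independently, with probability at least $p$. Our parameter is
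$1/p$.

It is not evident that this helps. On a complete binary in-tree with $p<1/2$, the
optimum remains polynomially large in $n$. Moreover, a chain of
$\Theta(\log n/p)$ voters may contain nobody who votes, so turnout alone need
not break the long chains of a bad solution. We show that the approximation
factor nevertheless improves exponentially, provided that the delegations are
chosen with the turnout in view.

\subsection{Related Work}

G\"olz et al.~\cite{golz} introduced the problem and identified it with minimum
congestion confluent flow. For that problem, Chen et al.~\cite{chen} gave a
$(1+\ln t)$-approximation, where $t$ is the number of sinks, and showed that a
factor $\frac12\log_2 t$ is $\mathsf{NP}$-hard. The hardness persists with unit
weights and out-degree two~\cite{golz}. Chen et al.\ also obtained much stronger
bounds for graphs that are $t$-connected to their sinks, and Hajiaghayi et
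al.~\cite{hajiaghayi} recently gave polynomial time algorithms in that setting.

Dey, Maiti, and Sharma~\cite{dey} studied the exact parameterized complexity of
the problem and asked for $\mathsf{FPT}$ algorithms with approximation factor
$o(\log n)$. The bound $1+\ln t$ gives this when there are few sinks. In our
model, however, the expected number of sinks is at least $pn$. For constant $p$,
the best earlier guarantee we know of on general graphs is thus $O(\log n)$.

The closest result to ours is also in~\cite{golz}. If voters arrive one at a
time, vote with constant probability, and otherwise name two uniformly random
predecessors, then a greedy rule has maximum weight $\log_2\ln n+O(1)$ with high
probability. This is an absolute bound for one random graph model, whereas ours
is an approximation factor for every graph. Our model is a form of smoothed
analysis~\cite{spielman}. Bennett, Reichman, and Shinkar~\cite{bennett} showed
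that several other problems keep their hardness when a worst case instance is
randomly percolated.

We take two reduction rules, and the idea of measuring loads on an exponential
scale, from~\cite{chen}. Splitting a reduced flow into bipartite trees follows
Donovan et al.~\cite{donovan}, and rounding along a rooted tree goes back
to~\cite{lst}. Exponential clocks have been used for other rounding
problems~\cite{buchbinder}. Exposing a random set in two rounds is the standard
sprinkling method.

\subsection{Our Contribution}

Our main result is Theorem~\ref{thm:main}. Suppose that every voter can reach
somebody who is sure to vote, and that voters turn out independently with known
probabilities that are at least $p$. Then, with probability at least $1-\eta$,
we find in polynomial time a solution within a factor
\[
 O\Big(\log\log n+\log\frac1p+\log\frac1\eta\Big)
\]
of the optimum for the set of voters who actually turned out. Voters may have
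arbitrary positive weights, so the result also applies to confluent flows with
positive demands. Taking $\eta=1/\ln n$, the factor is $o(\log n)$ whenever
$p=n^{-o(1)}$. Table~\ref{tbl:summary} lists the accompanying lower bounds.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
\textbf{Turnout} & \textbf{Factor} [Theorem~\ref{thm:main}] &
\textbf{Matching lower bound}\\\hline\hline
constant $p\le 1/2$ & $O(\log\log n)$ &
against the relaxation [Theorem~\ref{thm:gap}]\\\hline
$p=(\ln n)^{-c}$ & $O(\log\log n)$ &
under randomized ETH [Theorem~\ref{thm:hard}]\\\hline
$p=n^{-c}$, $c\le1$ & $O(\log n)$ &
unless $\mathsf{NP}\subseteq\mathsf{BPP}$ [Theorem~\ref{thm:hard}]\\\hline
\end{tabular}
\medskip
\caption{Approximation factors achieved with probability $1-o(1)$. Here $c$ is a
positive constant.}\label{tbl:summary}
\end{table}

The proof has two parts. We show that hiding a small random share of the sinks
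changes the fractional optimum by only a constant factor
(Lemma~\ref{lem:stable}). We also show how to use the hidden sinks to round a
fractional solution (Theorem~\ref{thm:round}). The second part contains the main
difficulty. Each rounding decision changes which sinks compete for votes later.
If the decisions depend on the hidden sinks, then the unlucky parts of the graph
might end up competing only with each other. We prevent this by giving every sink
an exponentially distributed key. The decisions are computed from the keys, yet
the keys remain independent given all the decisions.

\section{Preliminaries}\label{sec:prelim}

Let $G=(V,E)$ be a directed graph with $n\ge3$ vertices and positive integer
weights $w(v)$. The setting of~\cite{dey} is $w\equiv1$. We write
$w(S)=\sum_{v\in S}w(v)$. For $N,A\subseteq V$, let $R_N(A)$ be the set of
vertices reachable from $A\setminus N$ in $G-N$, including $A\setminus N$ itself.
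We abbreviate $R_N(\{v\})$ to $R_N(v)$.

A random variable is \emph{standard} if it is exponentially distributed with mean
$1$. We repeatedly use the following well-known form of the memoryless property.

\begin{lemma}\label{lem:race}
Let $E_1,\dots,E_m$ be independent and standard, let $r_1,\dots,r_m>0$ have sum
$r$, and let $\tau=\min_iE_i/r_i$ be attained at the index $I$. Then $r\tau$ is
standard and independent of $I$, and $\Pr[I=i]=r_i/r$. Given $\tau$ and $I$, the
residuals $E_i-r_i\tau$ for $i\ne I$ are independent and standard.
\end{lemma}

Since $\tau$, $I$, and the residuals determine the $E_i$, the lemma can also be
read backwards. Variables assembled from ingredients with this joint distribution
are independent and standard.

\subsection{Problem Definition}

A set $T\subseteq V$ of \emph{sinks} is \emph{admissible} if every vertex has a
path to $T$. A \emph{resolution} for $T$ is an acyclic spanning sub-graph in which
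the vertices of $T$ have out-degree $0$ and all others have out-degree $1$. It
consists of one tree for every sink, and its \emph{value} is the largest weight
of a tree. Let $\lambda(T)$ be the least value of a resolution. Adding sinks
cannot increase $\lambda(T)$.

\begin{mdframed}
\begin{definition}[\rrd]\label{def:rrd}
We are given $G$, $w$, and rational probabilities $p_v\ge p>0$ for $v\in V$ such
that $\{v:p_v=1\}$ is admissible. We are also given a random set $T$ that contains
each $v$ independently with probability $p_v$. Find a resolution for $T$ whose
value is close to $\lambda(T)$.
\end{definition}
\end{mdframed}

A \emph{flow} for $T$ assigns a number $f(u,v)\ge0$ to every edge $(u,v)$ with
$u\notin T$. The \emph{throughput} of $v$ is $f(v)=w(v)+\sum_uf(u,v)$, and every
$v\notin T$ must send out exactly $f(v)$. Let $\mu(T)$ be the minimum, over all
flows, of $\max_{v\in V}f(v)$. This is the linear program of~\cite{dey} with the
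cap imposed on all vertices, as in~\cite{chen}. Clearly $\mu(T)\le\lambda(T)$.

Let $D_T(N)=\{v:R_N(v)\cap T=\emptyset\}$ be the set of vertices that $N$
separates from $T$. It contains $N$. The max-flow min-cut theorem with vertex
capacities gives
\begin{equation}\label{eq:cut}
 \mu(T)=\max_{\emptyset\ne N\subseteq V}\frac{w(D_T(N))}{|N|}.
\end{equation}

\section{Results: Algorithmic Hardness}\label{sec:hardness}

We begin with the limits on what random turnout can give. In the \tvdp problem we
are given a directed graph $H$ with $m$ vertices, four of which are terminals
$s_1,t_1,s_2,t_2$. We must decide whether there are vertex disjoint paths from
$s_1$ to $t_1$ and from $s_2$ to $t_2$. The problem is
$\mathsf{NP}$-hard~\cite{fortune}, by a reduction that uses a constant number of
vertices for each occurrence of a literal. By the sparsification
lemma~\cite{ipz}, it therefore has no bounded error algorithm with running time
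$2^{o(m)}$ under the randomized Exponential Time Hypothesis (ETH).

We use the binary tree of disjoint paths instances from~\cite{chen}. The idea is
to take so many copies of it that one of them contains no random sink.

\begin{theorem}\label{thm:hard}
Consider \rrd with unit weights, where $p_v=1$ if $v$ has out-degree $0$ and
$p_v=p$ otherwise. No randomized polynomial time algorithm achieves the following
factor with probability at least $2/3$ on all such instances.
\begin{enumerate}
\item[(i)] A factor $o(\log\log n)$ for $p=(\ln n)^{-c}$, where $c>0$ is a
constant, assuming the randomized ETH.
\item[(ii)] A factor $o(\log n)$ for $p=n^{-c}$, where $0<c\le1$ is a constant,
assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance $H$ of \tvdp. We may assume that $t_1$ and $t_2$ have no outgoing
edges and that every vertex reaches one of them. For an integer $d$, put
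$\Lambda=dm+1$. Take a complete binary tree with $2^d$ leaves, and replace each
internal node by a copy of $H$ and each leaf by a sink. Add an edge from $t_1$ to
the left child and from $t_2$ to the right child, entering a copy of $H$ at its
vertex $s_1$. In every copy, add $\Lambda$ new vertices pointing to $s_2$ and
another $\Lambda$ pointing to $t_2$. The resulting graph $B$ has
$M\le3\cdot2^d\Lambda$ vertices.

Suppose that $H$ is a {\sc yes} instance. Extend the two paths to a spanning
forest rooted at $t_1$ and $t_2$, and use this forest in every copy. The tree of
a sink meets at most $d$ copies. It contains at most one of the paths from $s_2$
to $t_2$, because a copy is entered only at $s_1$. Its weight is thus at most
$dm+1+2\Lambda=3\Lambda$.

Suppose that $H$ is a {\sc no} instance. In any resolution of $B$, follow the path
from the topmost vertex $s_1$. It crosses $d$ copies. If it leaves a copy through
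$t_2$, it collects the $\Lambda$ new vertices there. If it leaves through $t_1$,
then so does the path from $s_2$, as otherwise the two paths would be disjoint.
It then collects the $\Lambda$ new vertices at $s_2$. Hence the value is at least
$d\Lambda$.

Let $G$ consist of $\lfloor n/M\rfloor$ copies of $B$, padded with isolated
vertices to have $n$ vertices. For (i), take
$n=\lceil\exp(m^{2/(2+c)})\rceil$ and $d=\lfloor\frac c4\log_2\ln n\rfloor$. Then
$m\le(\ln n)^{1+c/2}$ and $pM=o(\ln n)$. Each of the $n^{1-o(1)}$ copies of $B$
independently has no random sink with probability at least
$e^{-2pM}=n^{-o(1)}$. For (ii), take $d=\lceil\log_2m\rceil$ and
$n=\lceil M^{2/c}\rceil$, so that $pM\le1/M$ and $d=\Omega(\log n)$.

In both cases some copy of $B$ has no random sink with probability $1-o(1)$. Thus
a {\sc no} instance gives $\lambda(T)\ge d\Lambda$ with probability $1-o(1)$,
while a {\sc yes} instance always gives $\lambda(T)\le3\Lambda$. A factor $o(d)$
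would decide $H$ with bounded error. The running time would be $2^{o(m)}$ in case
(i) and polynomial in case (ii).\qed
\end{proof}

\section{Approximation Algorithm}\label{sec:alg}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
There is a randomized polynomial time algorithm which, given an instance of \rrd
and a rational $\eta\in(0,1/2]$, outputs a resolution for $T$. With probability
at least $1-\eta$, over both $T$ and the choices of the algorithm, its value is
\[
 O\Big(\log\log n+\log\frac1p+\log\frac1\eta\Big)\cdot\mu(T).
\]
The hidden constant is absolute. In particular, the same bound holds with
$\lambda(T)$ in place of $\mu(T)$.
\end{theorem}

We work with exact real random variables and discuss precision at the end of the
section.

\subsection{An Elimination Lottery}

We need a lottery that eliminates exactly one of its players. Every surviving
player should see her number grow by a guaranteed factor. At the same time, the
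outcome should reveal nothing about the new numbers. For equal probabilities, the
next lemma follows from R\'enyi's representation of order
statistics~\cite{renyi}. The probabilities in its proof are those of Midzuno's
sampling scheme~\cite{midzuno}.

\begin{lemma}\label{lem:lottery}
Let $\pi_0,\dots,\pi_m>0$ have sum $1$, and let $E_0,\dots,E_m$ be independent and
standard. With $O(m^2)$ arithmetic operations we can compute from them an index
$J$ and numbers $E'_i$ for $i\ne J$ such that
\begin{enumerate}
\item[(i)] $\Pr[J=j]=\pi_j$ for every $j$;
\item[(ii)] given $J$, the numbers $E_i'$ are independent and standard;
\item[(iii)] $E'_i\ge E_i/(1-\pi_i)$ for every $i\ne J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $m$. For $m=0$, take $J=0$. For $m\ge1$, apply
Lemma~\ref{lem:race} with $r_i=1-\pi_i$. These numbers have sum $m$. We obtain
$\tau$, $I$, and the residuals $\tilde E_i=E_i-(1-\pi_i)\tau$. Apply the induction
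hypothesis to the residuals, with probabilities $\tilde\pi_i=\pi_i/(1-\pi_I)$ for
$i\ne I$. This gives $J\ne I$ and numbers $\tilde E'_i$. Put
\[
 E'_I=\tau,\qquad E'_i=\tau+\tilde E'_i\quad\text{for }i\notin\{I,J\}.
\]
For $i\ne j$ we have
\[
 \Pr[I=i,\,J=j]=\frac{1-\pi_i}{m}\cdot\frac{\pi_j}{1-\pi_i}=\frac{\pi_j}{m}.
\]
This proves (i), and shows that, given $J$, the index $I$ is uniform among the
other $m$ indices. Given $I$ and $J$, the variables $m\tau$ and $\tilde E'_i$ are
independent and standard. Reading Lemma~\ref{lem:race} backwards, with $m$ rates
equal to $1$, now gives (ii).

For (iii), we have $E'_I=E_I/(1-\pi_I)$. For $i\notin\{I,J\}$, the inequality
$\tilde\pi_i\ge\pi_i$ gives
$E'_i\ge\tau+\tilde E_i/(1-\pi_i)=E_i/(1-\pi_i)$.\qed
\end{proof}

We say that player $J$ is \emph{eliminated} and that the other players
\emph{survive}.

\subsection{Rounding with Hidden Sinks}

We now round a flow for a set $T'$ with the help of a sparse random set of extra
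sinks. The idea is to grow the trees backwards from $T'$, in phases. At the start
of a phase, a tree receives a key computed from the labels of the vertices through
which all its future votes must pass. The key then grows exponentially with the
load of the tree, but remains standard. Hence the load can grow a lot only if the
labels were tiny, and in that case those vertices are sinks.

\begin{theorem}\label{thm:round}
Let $T'$ be admissible and let $q,\eta\in(0,1)$. Give the vertices $v\notin T'$
independent labels $U_v$, uniform in $[0,1]$, and let $W=\{v:U_v\le q\}$. From the
labels we can compute, in randomized polynomial time, a resolution for $T'\cup W$
which with probability at least $1-\eta$ has value at most
\[
 \Big(10\ln\frac{\ln(n/\eta)}{q^2}+6\Big)\,\mu(T').
\]
\end{theorem}

\begin{proof}
Scale the weights so that $\mu(T')=1$, and compute an optimal flow $f$ for $T'$.
Put $L=\ln(n/\eta)$ and $K=\lceil5\ln(L/q^2)\rceil$. While describing the
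algorithm, we use the word sink only for the vertices of $T'$.

Every sink $s$ owns a tree, initially $\{s\}$, which we keep contracted into $s$.
The vertices outside these trees are \emph{undecided}. We merge parallel edges,
and we permanently delete every edge whose flow is zero. When $s$
\emph{receives} an undecided in-neighbor $v$, we fix an edge of $G$ represented
by $(v,s)$ as the delegation of $v$. We then delete the edges leaving $v$ and
contract $v$ into $s$.

Let $z_s$ be the flow entering $s$. The \emph{load} $b_s$ is $z_s$ plus the weight
of the tree of $s$. We maintain the following conditions, which hold initially.
\begin{equation}\label{eq:inv}
\begin{gathered}
\text{Every undecided $v$ sends out exactly $f(v)$, and $f(v)\le1$.}\\
\text{Every sink $s$ has $z_s\le2$.}
\end{gathered}
\end{equation}
Every sink also has a \emph{key} $E_s$. The initial keys are independent and
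standard.

Let $\hat G$ be the directed graph on the undecided vertices and the sinks with
$z_s>0$. It contains all current edges, together with the reverse of every edge
that enters a sink. A cycle is \emph{trivial} if it consists of such an edge and
its reverse. While there is an undecided vertex, we apply the first applicable
rule below. All unspecified choices are made by fixed rules that do not look at
keys or labels.

\medskip\noindent\textbf{Reduction R.1.} If $\hat G$ has a non-trivial simple
directed cycle, let $\varepsilon$ be the least flow on its forward edges. Subtract
$\varepsilon$ from these edges, and add $\varepsilon$ to the edges that the cycle
uses in reverse.

This rule deletes an edge. It preserves flow conservation and every $z_s$ and
$b_s$, and it increases no throughput.

\medskip\noindent\textbf{Reduction R.2.} If the only edge leaving an undecided
vertex $v$ goes to a sink $s$, let $s$ receive $v$.

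This rule preserves $b_s$ and decreases $z_s$ by $w(v)$.

\medskip
Suppose that neither reduction applies. Let $C$ be a strongly connected component
of $\hat G$ with no outgoing edge. Since the weights are positive, every vertex of
$\hat G$ has an outgoing edge, so $C$ has more than one vertex. Every edge of $C$
lies on a simple cycle, which must be trivial. Hence $C$ consists of edges between
undecided vertices and sinks, present in both directions. Its underlying graph is
a tree, as a cycle in it would allow R.1. Moreover, $C$ contains all edges leaving
its undecided vertices and all edges entering its sinks.

Root this tree at a sink. Since R.2 does not apply, every undecided vertex of $C$
has a child. Call it \emph{thin} if it has exactly one child, and \emph{fat}
otherwise. Let $y_v$ be the flow from $v$ to its parent. For a sink $h$ of $C$,
let $Y_h\le z_h\le2$ be the sum of $y_v$ over the thin children $v$ of $h$. In the
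next rule, all these notions refer to the state before the rule is applied.

\medskip\noindent\textbf{Rounding R.3.} Visit the sinks $h$ of $C$ from the leaves
to the root, and run the following lotteries using Lemma~\ref{lem:lottery}.

A grandchild of $h$ that takes part in a lottery normally plays with its key, and
takes the resulting number as its new key if it survives. There is one exception.
If it has already received one of its own children in this application of R.3, it
plays with a fresh standard variable and keeps its key unchanged.
\begin{enumerate}
\item[(a)] For each fat child $v$ of $h$, two children of $v$ play with
probabilities $1/2$ and $1/2$. The survivor receives $v$.
\item[(b)] If $Y_h>0$, put $\theta=Y_h/8$. Using fresh randomness and reading
Lemma~\ref{lem:race} backwards, generate independent standard variables $A$ and
$B$ with
\[
 \min\{A/\theta,\;B/(1-\theta)\}=E_h .
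\]
Now run a single lottery. The sink $h$ plays with the number $A$ and has
elimination probability $1-Y_h/4$. For each thin child $v$ of $h$, the child of
$v$ plays with elimination probability $y_v/4$, and receives $v$ if it survives.
\begin{itemize}
\item If $h$ is eliminated, its key becomes $B$.
\item If the child of $v$ is eliminated, then $h$ receives $v$. With $A'$ denoting
the resulting number of $h$, its key becomes
\[
 (3/2-\theta)\min\{2A',\;B/(1-\theta)\}.
\]
\end{itemize}
\end{enumerate}
The key of an eliminated grandchild is discarded if it played with that key. At
the end we also discard the keys of all other sinks of $C$ that have received
nothing. Each of these sinks now has $z_s=0$ and never takes part again.

Every undecided vertex of $C$ is received by exactly one sink. A sink can receive
only its parent and at most one of its children. Since all its old incoming edges
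disappear, its new inflow is at most $2$. Thus \eqref{eq:inv} is preserved.

\medskip\noindent\emph{Keys grow with loads.} Suppose that $s$ receives a vertex
in an application of R.3. We claim that
\begin{equation}\label{eq:grow}
 E_s^{\rm new}\ \ge\ \exp\big((b_s^{\rm new}-b_s^{\rm old})/5\big)\,E_s^{\rm old}.
\end{equation}
The change in $b_s$ is the total throughput of the received vertices minus the
old value of $z_s$. With $\theta=Y_s/8\le1/4$, we have
$1-\theta\ge e^{-4\theta/3}\ge e^{-Y_s/5}$.

First suppose that $s$ receives one of its children. Then its load increases by
at most $2-Y_s$. In its step (b), we have $A'\ge4A/Y_s\ge E_s^{\rm old}/2$ and
$B\ge(1-\theta)E_s^{\rm old}$. Its key is therefore multiplied by at least
\[
 3/2-\theta\ \ge\ \tfrac32(1-\theta)\ \ge\ e^{(2-Y_s)/5},
\]
as $e^{2/5}<3/2$. By the exception in R.3, it does not change afterwards.

Otherwise $s$ receives only its parent $u$. Its own step (b), if there is one,
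multiplies its key by at least $1-\theta\ge e^{-Y_s/5}$. Since
$z_s\ge f(u,s)+Y_s$, its load increases by at most $f(u)-f(u,s)-Y_s$. If $u$ is
thin, then $f(u)-f(u,s)=y_u$, and surviving the lottery for $u$ multiplies the key
by at least $1/(1-y_u/4)\ge e^{y_u/5}$. If $u$ is fat, then $f(u)-f(u,s)\le1$, and
surviving multiplies the key by at least $2\ge e^{1/5}$. This proves
\eqref{eq:grow}.

\medskip\noindent\emph{Phases.} We divide the growth of each tree into phases,
each with a set of vertices called its \emph{gate}. The first phase of $s$ has the
gate $\{s\}$. Suppose that, after an application of R.3, the load $b_s$ exceeds
its value at the start of the current phase by at least $K$. Then we declare this
phase \emph{complete}. The next phase starts at once, and its gate is the set $Q$
of the one or two vertices that $s$ has just received. We replace the key of $s$
by
\[
 X_Q=-\ln\Big(1-\big(\max_{v\in Q}U_v\big)^{|Q|}\Big).
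\]
For a fixed set $Q$ this variable is standard, and it satisfies
\begin{equation}\label{eq:gate}
 X_Q\ \ge\ \big(\max_{v\in Q}U_v\big)^2 .
\end{equation}

When no undecided vertex is left, we have a resolution for $T'$. We delete the
edges leaving $W$ and output the result. Every rule deletes an edge or decides a
vertex, so the algorithm takes polynomially many steps.

\medskip\noindent\emph{Keys stay independent.} Call the sequence of players
eliminated so far the \emph{history}. It determines the flow, the trees, the
loads, the gates, and the next operation. We claim that after every lottery with
its key updates, and after every replacement of a key, the following holds.
\begin{quote}
Given the history, the current keys are standard, the labels not yet used in a
gate are uniform, and all these variables are mutually independent.
\end{quote}
This is true initially, and discarding a key preserves it. Splitting $E_h$ into
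$A$ and $B$ replaces one standard variable by two independent ones. A lottery
acts on independent standard variables that are independent of all the other
variables under consideration. By Lemma~\ref{lem:lottery}(ii), its resulting
numbers have the same property once its outcome is added to the history. The new
key of $h$ in (b) is either $B$ or a function of $A'$ and $B$ that is standard by
Lemma~\ref{lem:race}, with rates $1/2$ and $1-\theta$. Finally, a new gate is
determined by the history, and its labels have not been used before. This proves
the claim.

Consider the key of a sink when it completes a phase, just before the replacement.
Both this moment and this sink are determined by the history, so the key exceeds
$L$ with conditional probability $e^{-L}$. Gates are disjoint, so at most $n$
phases are completed. Hence, with probability at least $1-ne^{-L}=1-\eta$, every
complete phase ends with a key of at most $L$. Assume that this happens.

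\medskip\noindent\emph{The value.} Consider a complete phase with gate $Q$, other
than the first phase of its sink. Loads change only in R.3, so \eqref{eq:grow}
gives $e^{K/5}X_Q\le L$, and hence $X_Q\le q^2$. By \eqref{eq:gate}, we have
$Q\subseteq W$. Thus the gate of every complete phase lies in $T'\cup W$.

Fix a sink $s$, with gates $Q_0=\{s\},Q_1,\dots,Q_r$. Let $V_i$ consist of $Q_i$
and the vertices that $s$ received after $Q_i$ and before $Q_{i+1}$ (or until the
end, if $i=r$). At the start of phase $i$, the load is at most
$w(V_0\cup\dots\cup V_{i-1})+2$. Just before $Q_{i+1}$ is received, or at the end
if $i=r$, it has grown by less than $K$. At that time the tree is
$V_0\cup\dots\cup V_i$. Therefore $w(V_i)\le K+2$.

At the start of phase $i$, every edge entering $s$ represents edges of $G$
entering $Q_i$, and deleted edges never return. So every vertex of
$V_i\setminus Q_i$ delegates to an earlier vertex of $V_i$, and every vertex of
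$Q_{i+1}$ delegates to a vertex of $V_i$. The gates $Q_0,\dots,Q_{r-1}$ lie in
$T'\cup W$. After the edges leaving $W$ are deleted, each tree is thus contained
in a single set $V_i$ or in $V_{r-1}\cup V_r$. Its weight is at most
$2K+4\le10\ln(L/q^2)+6$.\qed
\end{proof}

\subsection{Hiding a Few Sinks}

Theorem~\ref{thm:round} compares its output with $\mu(T')$, which could be much
larger than $\mu(T'\cup W)$. We show that this is unlikely when $T'$ is itself
random. The idea is that an optimal cut for $T'$ has a small core, outside of
which each separated voter reaches only a few vertices. New sinks in the core can
be added to the cut, and the other new sinks help few voters.

\begin{lemma}\label{lem:stable}
Let $T'$ contain each vertex independently with probability at least $p/2$, and
suppose that $T'$ is always admissible. Let $W$ be independent of $T'$ and contain
each vertex independently with probability $q$, where $\eta\in(0,1)$ and
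\[
 \ell=\Big\lceil\frac2p\ln\frac{8n^2}{\eta}\Big\rceil,\qquad q=\frac{\eta}{6\ell}.
\]
Then $\mu(T')\le4\mu(T'\cup W)$ with probability at least $1-3\eta/4$.
\end{lemma}

\begin{proof}
Consider the following property of $T'$.
\begin{equation}\label{eq:small}
 \text{If $|A|\le|N|$ and $R_N(A)\cap T'=\emptyset$, then $|R_N(A)|\le\ell|N|$.}
\end{equation}
The sets $R_N(A)$ do not depend on $T'$, and there are at most $n^{2k}$ pairs with
$1\le|A|\le|N|=k$. Hence \eqref{eq:small} fails with probability at most
\[
 \sum_{k\ge1}n^{2k}e^{-p\ell k/2}\le\sum_{k\ge1}(\eta/8)^k\le\eta/4 .
\]

Fix $T'$ satisfying \eqref{eq:small}. Let $N$ attain the maximum in \eqref{eq:cut}
for $T'$, and put $k=|N|$ and $D=D_{T'}(N)$. Start with $A=\emptyset$. While some
$v\in D$ has $|R_N(v)\setminus R_N(A)|>\ell$, add $v$ to $A$. The set $R_N(A)$
always avoids $T'$, so by \eqref{eq:small} this process stops before $|A|$ reaches
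$k$. For the final set $Z=R_N(A)$ we therefore have
\[
 |Z|\le\ell k,\qquad |R_N(v)\setminus Z|\le\ell\quad\text{for all }v\in D.
\]

Now expose $W$. Put $N^+=N\cup(W\cap Z)$, and let $D^+$ be the set of all $v\in D$
for which $R_N(v)\setminus Z$ avoids $W$. For such a vertex, the set
$R_{N^+}(v)\subseteq R_N(v)\setminus N^+$ avoids both $T'$ and $W$. Thus
$D^+\subseteq D_{T'\cup W}(N^+)$.

The expectation of $|W\cap Z|$ is at most $q\ell k$, and that of
$w(D\setminus D^+)$ is at most $q\ell\,w(D)$. By Markov's inequality, we have
$|N^+|\le2k$ and $w(D^+)\ge w(D)/2$, except with probability at most
$3q\ell=\eta/2$. In that case \eqref{eq:cut} gives
$\mu(T'\cup W)\ge w(D)/(4k)=\mu(T')/4$.\qed
\end{proof}

We can now combine the two parts.

\begin{proof}[of Theorem~\ref{thm:main}]
Take $\ell$ and $q$ as in Lemma~\ref{lem:stable}, and note that $q\le p/2$. Put
$p'_v=(p_v-q)/(1-q)\ge p/2$. Let $T'$ contain each $v$ independently with
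probability $p'_v$. This set is admissible, because $p'_v=1$ whenever $p_v=1$.
Independently, give all vertices uniform labels $U_v$, and let
$W=\{v:U_v\le q\}$. Then $T'\cup W$ has the same distribution as $T$.

Given $T$, the algorithm samples $T'$ and the labels outside $T'$ from this
distribution, conditioned on $T'\cup W=T$. This is done separately for each
vertex. A vertex $v\notin T$ gets a uniform label in $(q,1]$. A vertex $v\in T$ is
put in $T'$ with probability $p'_v/p_v$, and otherwise gets a uniform label in
$[0,q]$. Averaged over $T$, the labels outside $T'$ are then independent and
uniform given $T'$.

Apply Theorem~\ref{thm:round} with failure probability $\eta/4$. By
Lemma~\ref{lem:stable}, with probability at least $1-\eta$ we obtain a resolution
for $T$ of value at most
\[
 4\Big(10\ln\frac{36\,\ell^2\ln(4n/\eta)}{\eta^2}+6\Big)\mu(T)
 =O\Big(\log\log n+\log\frac1p+\log\frac1\eta\Big)\mu(T).
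\]

It remains to discuss precision. Flow values are only added and subtracted, so
they keep a common denominator of polynomial length. The keys affect the output
only through the minimizing indices in the proof of Lemma~\ref{lem:lottery}. Each
such index is chosen among independent exponential variables of rate at most $1$,
and two of these lie within $\varepsilon$ of each other with probability at most
$\varepsilon$. Between these choices we only take minima and linear combinations
with coefficients of polynomial length. Errors therefore grow by a factor that is
at most exponential in a polynomial of the input length. Consequently,
polynomially many bits of each random number give the same output as exact
arithmetic, except with probability $\eta$. Replacing $\eta$ by $\eta/2$ finishes
the proof.\qed
\end{proof}

\begin{corollary}\label{cor:exp}
\rrd has a randomized polynomial time algorithm whose expected approximation
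factor is $O(\log\log n+\log(1/p))$.
\end{corollary}

\begin{proof}
Run Theorem~\ref{thm:main} with $\eta=1/\lceil\ln n\rceil$. Also run the
$(1+\ln n)$-approximation of~\cite{chen}, and output the better resolution.\qed
\end{proof}

\section{Structural Results}\label{sec:structure}

Theorem~\ref{thm:main} bounds the loss caused by forbidding voters to split their
votes. The next theorem shows that this bound has the right order, already on
forests.

\begin{theorem}\label{thm:gap}
Let $n^{-1/3}\le p\le1/2$. There are instances of \rrd on forests with $n$
vertices and unit weights for which, with probability $1-o(1)$,
\[
 \lambda(T)\ \ge\ \frac12\log_2\Big(\frac{\ln n}{4p}\Big)\,\mu(T).
\]
\end{theorem}

\begin{proof}
Let $d=\lfloor\log_2(\ln n/(4p))\rfloor$. Take $\lfloor n/2^{d+1}\rfloor$ complete
binary trees with $2^d$ leaves, direct their edges towards the leaves, and pad
with isolated vertices. Vertices of out-degree $0$ have $p_v=1$, and all others
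have $p_v=p$.

If every non-sink splits its throughput evenly, then all throughputs are below
$2$. Hence $\mu(T)\le2$. For large $n$ there are at least $n^{0.6}$ trees, and
each independently has no internal sink with probability at least
$e^{-2p2^d}\ge n^{-1/2}$. With probability $1-o(1)$, some tree therefore has no
internal sink. The path from its root to a sink has $d+1$ vertices, so
$\lambda(T)\ge d+1$.\qed
\end{proof}

The rounding theorem also has a consequence that needs no random turnout. Suppose
that the organizer can persuade a voter $v$ to vote herself at a cost
$\kappa(v)\ge0$. A small share of the total cost then suffices, however the costs
are distributed.

\begin{corollary}\label{cor:cost}
For every $G$, $w$, admissible set $T_0$, costs $\kappa$, and $\delta\in(0,1/2]$,
there is a set $W$ with $\kappa(W)\le\delta\,\kappa(V)$ and
\[
 \lambda(T_0\cup W)=O\big(\log\log n+\log(1/\delta)\big)\,\mu(T_0).
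\]
Such a set, and a resolution meeting this bound, can be found in randomized
polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:round} with $T'=T_0$, $q=\delta/4$, and $\eta=1/4$. By
Markov's inequality, the cost bound fails with probability at most $1/4$. Thus
both bounds hold with probability at least $1/2$, and we repeat until they
do.\qed
\end{proof}

\section{Conclusion and Future Direction}

We have shown that the logarithmic barrier for \rd depends on the adversary's
control over turnout. If every voter can reach somebody who is sure to vote, and
voters turn out independently with known probabilities of at least $p$, then a
factor $O(\log\log n+\log(1/p))$ is achievable in polynomial time with probability
$1-o(1)$. No further assumption on the graph is needed.

For constant $p\le 1/2$, we have proved this factor optimal only against the
fractional relaxation. We do not know whether a stronger relaxation gives a
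constant factor in that case. It would also be interesting to allow correlated
turnout, for example when whole communities take an interest in the same issue.

\end{document}
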